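# How Far Can the Bias Be Reduced? The Bias–Accuracy Frontier for Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings computed from pairwise comparisons should be accurate, and they should not be systematically too high or too low. For $d$ items compared $k$ times per pair under the Bradley–Terry–Luce (BTL) model, Wang, Shah and Ravi gave an estimator with minimax-optimal mean squared error and bias $O(\log(dk)/(dk))$. They anticipated similar results for other link functions. We determine how far any estimator can go. For every link of exact Hölder smoothness $s>1$, we find the least possible bias, up to constants, at every level of mean squared error from the minimax order upward. At minimax accuracy it is $\Theta((dk\log dk)^{-s/2})$. It can be lowered to $\Theta((dk)^{-s})$ and no further, at the price of an exponentially large mean squared error. These results hold with one comparison per pair, and they extend to polynomially sparse random designs. For the BTL and Thurstone models, our construction attains every polynomial rate of bias at minimax accuracy. We also give a link for which every minimax-accurate estimator has bias $\Omega(1/\sqrt{dk})$.

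## 1 Introduction

Sports leagues, peer-grading systems and leaderboards for AI models turn pairwise outcomes into ratings. The usual measure of a rating method is its mean squared error. Wang, Shah and Ravi [1] proposed to measure also its worst-case bias, as a notion of fairness. Under the BTL model, they showed that the box-constrained maximum-likelihood estimator (MLE) has bias $\Omega(1/\sqrt{dk})$. Enlarging the box gives the "stretched-MLE", which has bias $O(\log(dk)/(dk))$ and keeps the minimax-optimal mean squared error $O(1/k)$.

The lower bound in [1] concerns one estimator, so it leaves open how small the bias can be. That paper also asks about other parametric models, about sparse observations, and about Pareto efficiency between bias and accuracy. We determine the Pareto frontier for links of exact finite smoothness, on complete and on polynomially sparse designs.

### 1.1 Model

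There are $d\ge2$ items, whose qualities form an unknown vector $\theta^*$ in
$$\Theta_B=\Big\{\theta\in\mathbb R^d:\ \|\theta\|_\infty\le B,\ \sum_i\theta_i=0\Big\},$$
where $B>0$ is a constant. A *design* is a finite list of comparisons. For a comparison $e$ of item $i$ with item $i'$, write $D_e\theta=\theta_i-\theta_{i'}$. We observe independent outcomes
$$X_e\sim\mathrm{Bernoulli}\big(F(D_e\theta^*)\big).$$
The *link* $F:[-2B,2B]\to[0,1]$ is known, strictly increasing, and satisfies $F(-x)=1-F(x)$. The logistic link gives the BTL model, and the Gaussian link gives the Thurstone model.

**Designs.** Let $D$ be the matrix with rows $D_e$. Put $L=D^\top D$ and $\Pi=I-\frac1d\mathbf 1\mathbf 1^\top$. For $\kappa\in(0,1]$, call the design *$(n,\kappa)$-regular* if
$$n\ge d^{\kappa}\qquad\text{and}\qquad\|L-n\Pi\|_2\le nd^{-\kappa}.$$
Thus $n$ is roughly the number of comparisons per item.

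The *league format* of [1] compares every pair $k$ times. It has $L=dk\,\Pi$, so it is $(dk,1)$-regular. The *random design* selects each pair independently with probability $p_{\rm obs}$ and compares each selected pair $k$ times. If $p_{\rm obs}\ge d^{-1+\epsilon}$, the matrix Chernoff bound (Appendix A.1) shows that it is $(dkp_{\rm obs},\epsilon/3)$-regular with probability tending to one as $d\to\infty$. We always condition on the design.

**Links.** For $s>1$, let $[f]_s$ be the Hölder seminorm of order $s-\lceil s\rceil+1$ of the derivative $f^{(\lceil s\rceil-1)}$. Call $F$ *$s$-smooth* if $F'>0$ and $[F]_s<\infty$ on $[-2B,2B]$. For example, $s=2$ means that $F'$ is Lipschitz.

Let $G=F^{-1}$, and let $\Delta_t^\ell$ be the forward difference of order $\ell$ with step $t$. Call an $s$-smooth link *exactly $s$-smooth* if, for some integer $\ell>s$ and some $c>0$,
$$\sup_{p\in F([-B/2,B/2])}|\Delta_t^\ell G(p)|\ge ct^s\qquad\text{for all small }t>0.\tag{1}$$
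Condition (1) holds if $G(p_0+t)$ equals a polynomial plus $\lambda t_+^s+o(|t|^s)$, where $\lambda\ne0$ and $|G(p_0)|<B/2$. To see this, take $\ell$ above the degree of the polynomial and put the last two nodes at $p_0$ and $p_0+t$. Here are two examples.

- The *Laplace link*, with $F'(x)=\frac12\mathrm e^{-|x|}$, arises when each quality is perturbed by exponential noise. It is Dawkins' model of choice (see [2]). Here $G(\frac12+t)=2t-2t^2+4t_+^2+O(|t|^3)$, so this link is exactly $2$-smooth.
- Let $\operatorname{logit}(p_0)=B/4$ and $G(p)=\operatorname{logit}(p)+\lambda[(p-p_0)_+^s-(1-p_0-p)_+^s]$ with $\lambda>0$. This gives exactly $s$-smooth links arbitrarily close to the logistic link, for every $s>1$.

### 1.2 Metrics

We use the two metrics of [1], and we allow randomized estimators.

**Accuracy.** The worst-case mean squared error is $\alpha(\hat\theta)=\sup_{\theta^*\in\Theta_B}\mathbb E\|\hat\theta-\theta^*\|_2^2$. Its minimax order is $d/n$, which is $1/k$ in the league format.

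**Bias.** The worst-case bias is $\beta(\hat\theta)=\sup_{\theta^*\in\Theta_B}\|\mathbb E\hat\theta-\theta^*\|_\infty$.

### 1.3 Contribution I: Lower bounds for all estimators

**Theorem 1.1 (Lower bound; Informal).** *In the league format with an exactly $s$-smooth link, every estimator with mean squared error at most $a$ has bias*
$$\Omega\Big(\big(dk\cdot\min\{dk,\ \log(dk+a)\}\big)^{-s/2}\Big).$$

The rate in [1] comes from a second-order expansion of the link, which corresponds to $s=2$. At that smoothness, no estimator with polynomial mean squared error can improve the rate by more than a factor $\log^2(dk)$. This applies to every estimator confined to a box of polynomial size.

The improvement over $1/\sqrt{dk}$ found in [1] can also be impossible.

**Theorem 1.2 (A link that allows no improvement; Informal).** *For some bi-Lipschitz link, every estimator with minimax-optimal accuracy has bias $\Omega(1/\sqrt{dk})$.*

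### 1.4 Contribution II: Estimators that attain the frontier

**Theorem 1.3 (Upper bound; Informal).** *For every $s$-smooth link, the rate in Theorem 1.1 is attained for every $a$ above a constant multiple of $1/k$.*

This is the harder direction, because it must hold with $k=1$ and growing $d$. Table 1 summarizes the results.

| Link | Least bias at mean squared error $O(1/k)$ | Least bias overall |
|---|---|---|
| Exactly $s$-smooth | $\Theta\big((dk\log dk)^{-s/2}\big)$ | $\Theta\big((dk)^{-s}\big)$, at error $\mathrm e^{\Theta(dk)}$ |
| Laplace | $\Theta\big(\frac1{dk\log dk}\big)$ | $\Theta\big((dk)^{-2}\big)$, at error $\mathrm e^{\Theta(dk)}$ |
| BTL, Thurstone | $O\big((dk)^{-K}\big)$ for every fixed $K$ | not determined here |
| Link of Theorem 1.2 | $\Omega\big(1/\sqrt{dk}\big)$ | not determined here |

*Table 1: Results in the league format. The guarantee in [1] for the BTL model is $O(\log(dk)/(dk))$.*

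### 1.5 Related work

Minimax accuracy for strongly log-concave links is treated in [3]. Asymptotic normality of the MLE for general smooth links is proved in [4]. Neither work addresses the least possible bias. For one pair compared repeatedly under the logistic link, Aiyer and Shao [5] obtain a bias exponentially small in the number of repetitions. That bound does not decay with $d$ when $k$ is fixed.

The closest work on finite smoothness is by Jiao, Han and Weissman [6], on functions of one binomial parameter. This is our case $d=2$. They show that jackknife and bootstrap corrections of a sufficiently high fixed order give bias of order $n^{-s/2}$. They also note that best polynomial approximation gives $n^{-s}$ but can make the variance explode. The passage from $n$ to $n\log n$ by polynomial approximation is familiar from the estimation of nonsmooth functionals [7, 8, 9]. For $d=2$, our frontier is close to what these methods suggest. Our main contribution is that it persists for all $d$, with $n=dk$.

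For functionals of a high-dimensional Gaussian mean, iterated bias correction gives a bias of the order of the $s$-th power of the estimation error [10]. The analogous rate here would be $(\log d/n)^{s/2}$, with the logarithm in the numerator. General lower bounds on the variance needed to reduce bias appear in [11, 12].

Our construction borrows three ideas. Stefanski [13] used complex noise to debias entire functions of a normal mean. Random weights in estimating equations are standard in the bootstrap [14]. Decomposing a composition across frequency scales goes back to Meyer's paralinearization [15].

## 2 Main results

### 2.1 The frontier

For $a\in(0,\infty]$, define $\omega(a)=\sqrt{n\min\{n,\log(n+a)\}}$.

**Theorem 2.1.** *Let $s>1$ and let $F$ be $s$-smooth. There are positive constants $c,C,C_0,n_0$, depending only on $(F,s,B,\kappa)$, such that the following hold for every $(n,\kappa)$-regular design with $n\ge n_0$.*

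*(a) If $F$ is exactly $s$-smooth, then every estimator with $\alpha(\hat\theta)\le a$ satisfies $\beta(\hat\theta)\ge c\,\omega(a)^{-s}$.*

*(b) For every $a\in[C_0d/n,\infty]$, there is an estimator with $\alpha(\hat\theta)\le a$ and $\beta(\hat\theta)\le C\,\omega(a)^{-s}$.*

In particular, let $F$ be exactly $s$-smooth, and let the target bias $b$ lie between a large multiple of $n^{-s}$ and a small multiple of $(n\log n)^{-s/2}$. Then the least mean squared error is
$$\exp\big(\Theta(b^{-2/s}/n)\big).$$
For the Laplace link and $0<\epsilon<1$, bias $n^{-1-\epsilon}$ therefore costs mean squared error $\exp(\Theta(n^\epsilon))$. The logistic and Gaussian links are $s$-smooth for every $s$, which gives the third row of Table 1.

We sketch the proof here and give it in full in Appendix A.

For part (a), we vary one item against equal opponents. The mean of any estimator is then a polynomial in one winning probability. A bound on the mean squared error limits the growth of this polynomial in the complex plane. This forces it to be close to a polynomial of degree $O(\omega(a))$, which cannot approximate $G$ well.

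For part (b), we start from a pilot estimate and take a bounded number of correction steps. Each comparison is multiplied by a complex random weight $Z$ with $\mathbb EZ=1$ and $\mathbb EZ^j=0$ for $j\ge2$. With these weights, the procedure has exactly the same mean as it would have on noiseless data. On noiseless data, it converges to the truth up to the error of approximating the link by frequencies at most $\omega$.

#### 2.1.1 Intuition for Theorem 2.1

This subsection is informal. Take two items compared $n$ times, with winning probability $p$ near a known value $p_0$. The statistic $\prod_e(1+\mathrm it(X_e-p_0)/n)$ has mean close to $\mathrm e^{\mathrm it(p-p_0)}$ and modulus $\mathrm e^{\Theta(t^2/n)}$. The part of $G$ at frequencies near $t$ has size $t^{-s}$. Removing the bias it causes therefore adds about $t^{-2s}\mathrm e^{\Theta(t^2/n)}$ to the variance. When $s>1$, this stays below $1/n$ until $t^2$ is of order $n\log n$. Frequencies much larger than $n$ are unavailable, because the mean is a polynomial of degree $n$.

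Two obstacles appear in a league. First, the comparisons of an item have different, unknown winning probabilities. The complex weights handle this, since they need only independence. Second, resolving each of the $d$ coordinates at frequency $\omega$ would cost $\mathrm e^{\Theta(d\omega^2/n)}$. We avoid this by showing that the solution of the estimating equations can be approximated with *total* frequency $O(\omega)$, summed over all coordinates (Lemma A.4).

### 2.2 Lipschitz links

The next theorem shows that Theorem 2.1(b) fails at $s=1$. Part (a) is standard (compare [3]), and we include it to cover our links.

**Theorem 2.2.** *Consider an $(n,\kappa)$-regular design with $n\ge n_0$. All constants, including $n_0$, depend only on $(F,B,\kappa)$.*

*(a) For every bi-Lipschitz link, $cd/n\le\inf_{\hat\theta}\alpha(\hat\theta)\le Cd/n$.*

*(b) Define a link by*
$$G(p)=\operatorname{logit}(p)+(p-\tfrac12)\sin\log|p-\tfrac12|,\qquad G(\tfrac12)=0.$$
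*This link is bi-Lipschitz. For every $K\ge1$, every estimator with $\alpha(\hat\theta)\le Kd/n$ has $\beta(\hat\theta)\ge c/\sqrt{Kn}$.*

The proof is in Appendix B.

## 3 Conclusions and discussions

For an exactly $s$-smooth link, the bias can be reduced to order $(n\log n)^{-s/2}$ with no loss in the rate of accuracy. Below that order, the mean squared error grows exponentially in $b^{-2/s}/n$. The frontier is the same as for a single pair compared $n$ times, so the unknown qualities of the opponents cost only constant factors.

Our estimators are meant to show that the lower bound is sharp. They use exact knowledge of the link, our constant $n_0$ is very large, and we make no claim about their performance at practical sample sizes. We have not determined the sharp constants, or the frontier for designs with only polylogarithmically many comparisons per item.

## Appendix A: Proof of Theorem 2.1

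After the preliminaries, we prove part (b) in A.2 and part (a) in A.3. The lemmas are proved in A.4.

### A.1 Notation and preliminaries

**(i) Notation.** Constants $c,C$ depend only on $(F,s,B,\kappa)$ and may change between lines. We take $n$ sufficiently large throughout. Note that $d\le n^{1/\kappa}$, and that each item takes part in at most $\|L\|_2\le2n$ comparisons.

An unmarked norm $\|\cdot\|$ is the $\ell_\infty$ norm of a vector, the largest absolute row sum of a matrix, or the supremum of a function over *real* arguments. Products and functions of vectors indexed by comparisons are taken entrywise. Set
$$\sigma=\min\{s,2\},\qquad\gamma=\frac{\sigma-1}{20},\qquad\rho=n^{-1/2+\gamma},\qquad m=\lceil s/\gamma\rceil,\qquad M=m+2.$$
Since $\gamma\le1/20$, we have
$$\rho\le\rho^{\sigma-1}\le n^{-9\gamma},\qquad\rho^\sigma\le n^{-1/2-8\gamma},\qquad\rho^{1+\sigma}\le n^{-1-7\gamma},\qquad\nu^{-s}\le\frac{n^{-10\gamma}}{\nu}\ \text{ for }\nu\ge\sqrt n.\tag{2}$$

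**(ii) Concentration.** Call a random variable $u$ *concentrated* if $0\le u\le C$ and $\mathbb P(u>t)\le Cd\,\mathrm e^{-cnt^2}$ for all $t>0$. The constant $n^{-1/2}$ is concentrated, and so is a sum of boundedly many concentrated variables. Every concentrated $u$ satisfies
$$\mathbb P(u>\rho)\le\mathrm e^{-cn^{2\gamma}},\qquad\mathbb E\,\mathrm e^{cnu^2}\le Cd,\qquad\mathbb E\,\mathrm e^{\lambda u}\le n^\gamma\mathrm e^{C\lambda^2/n}\quad(\lambda>0).\tag{3}$$
For the third bound, use $\lambda u\le\epsilon nu^2+\lambda^2/(4\epsilon n)$. By Jensen's inequality, $\mathbb E\,\mathrm e^{\epsilon nu^2}\le(Cd)^{\epsilon/c}\le n^\gamma$ for a small constant $\epsilon$.

We also use the matrix Chernoff bound [16, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $d$ and spectral norm at most $R$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EY$. For $t\in[0,1]$, the spectrum of $Y$ lies in $[(1-t)\mu_-,(1+t)\mu_+]$ except with probability at most $2d\exp(-t^2\mu_-/(3R))$. We apply this on $\mathbf 1^\perp$.

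**(iii) Algebraic polynomials.** Let $E_q(f)$ be the error of best uniform approximation by polynomials of degree at most $q$ on a fixed compact interval $\mathcal I$. We use three classical facts [17].

- *Jackson's theorem.* If $[f]_s<\infty$, then $E_q(f)=O(q^{-s})$.
- *Bernstein's inequality.* A polynomial $f$ of degree at most $q$ satisfies $|f^{(\ell)}|\le Cq^\ell\sup_{\mathcal I}|f|$ on any fixed compact subset of the interior of $\mathcal I$.
- *Bernstein's theorem.* Rescale $\mathcal I$ to $[-1,1]$. If $f$ is analytic and bounded by $A$ in the ellipse with semiaxes $\cosh\tau$ and $\sinh\tau$, then $E_q(f)\le2A\mathrm e^{-q\tau}/(\mathrm e^\tau-1)$.

**(iv) Trigonometric polynomials.** A trigonometric polynomial of degree at most $\tau$ is a linear combination of the functions $\mathrm e^{\mathrm i\langle t,y\rangle}$ with $t\in\mathbb Z^d$ and $\|t\|_1\le\tau$. We call it real if it is real on $\mathbb R^d$. It satisfies
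$$|f(y)|\le\|f\|\,\mathrm e^{\tau\|\operatorname{Im}y\|}\qquad(y\in\mathbb C^d).\tag{4}$$
This is the Phragmén–Lindelöf bound for functions of exponential type [18], applied to $\zeta\mapsto f(\operatorname{Re}y+\zeta\operatorname{Im}y)$. By Cauchy's estimate, $f$ is $C\tau\|f\|$-Lipschitz on $\{\|\operatorname{Im}y\|\le3/\tau\}$. In one variable, $\|f^{(l)}\|\le\tau^l\|f\|$.

For $\nu\ge2$, the de la Vallée Poussin kernel $V_\nu$ is real, has degree at most $\nu$, and has $L^1$ norm at most $3$. For each $q>1$ and each $2\pi$-periodic $f$, it satisfies $\|f-V_\nu*f\|\le C_q[f]_q\nu^{-q}$ [17].

### A.2 Proof of Theorem 2.1(b)

**Proposition A.1.** *There are constants $c_0,C_1$ such that, for every $\omega\in[\sqrt n,c_0n]$, some estimator satisfies*
$$\beta(\hat\theta)\le C_1\omega^{-s}\qquad\text{and}\qquad\alpha(\hat\theta)\le C_1\frac dn\Big(1+n^{-\gamma}\mathrm e^{C_1\omega^2/n}\Big).$$

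To deduce part (b), let $C_0=2C_1$ and $t=an/(C_0d)\ge1$. Choose
$$\omega^2=\min\{c_0^2n^2,\ n(\gamma\log n+\log t)/C_1\}.$$
Then $\omega\ge\sqrt n$ and $\alpha(\hat\theta)\le C_1(1+t)d/n\le a$. Since $d\le n^{1/\kappa}$, we have $\log(n+a)\le C(\log n+\log t)$. Hence $\omega\ge c\,\omega(a)$, as required.

We now prove the proposition in six steps. Fix $\omega\in[\sqrt n,n]$. No constant below depends on $\omega$ or $\theta^*$.

**Step 1: Split the comparisons and compute a pilot estimate.**

**Lemma A.2.** *The comparisons can be partitioned into groups $0,\dots,M$ with the following properties. Let $D_{(j)}$ consist of the rows of $D$ in group $j$, and put $L_j=D_{(j)}^\top D_{(j)}$ and $H_j=L_j^+D_{(j)}^\top$, where $+$ denotes the pseudoinverse.*

*(a) We have $H_jD_{(j)}=\Pi$ and $\mathbf 1^\top H_j=0$. Each row of $H_j$ has $\ell_1$ norm at most $C$ and squared $\ell_2$ norm at most $C/n$.*

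*(b) If $W$ is diagonal with entries in $[\min F',\max F']$ and $v\in\mathbb R^d$ sums to zero, then $\|D_{(0)}^\top WD_{(0)}v\|\ge cn\|v\|$.*

For a vector $v$ indexed by comparisons, write $H_j[v]$ for $H_j$ applied to the entries of $v$ in group $j$. If these entries are independent, centered and bounded by $C$, then $\|H_j[v]\|$ is concentrated, by part (a) and Hoeffding's inequality.

Let $\theta^0$ minimize $\|D_{(0)}^\top(X_{(0)}-F(D_{(0)}\theta))\|$ over $\Theta_B$, where $X_{(0)}$ lists the outcomes in group $0$. Put $\delta=\theta^*-\theta^0$. The mean value theorem and part (b) give
$$cn\|\delta\|\le2\big\|D_{(0)}^\top(X_{(0)}-\mathbb EX_{(0)})\big\|.$$
By Hoeffding's inequality, $\|\delta\|$ is concentrated.

Extend $F$ beyond $\pm2B$ by its Taylor polynomials of degree $\lceil s\rceil-1$. For $e$ outside group $0$, put $x_e=D_e\theta^0$ and
$$U_e=\frac{X_e-F(x_e)}{F'(x_e)},\qquad R_e(t)=\frac{F(x_e+t)-F(x_e)}{F'(x_e)}-t.$$
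For bounded $t$, we have $|R_e(t)|\le C|t|^\sigma$ and $|R_e'(t)|\le C|t|^{\sigma-1}$. Given group $0$, the $U_e$ are independent and bounded, with mean vector
$$\bar U=D\delta+R(D\delta).$$

**Step 2: Approximate the nonlinear part with low total frequency.**

Fix a smooth function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Let $N_e$ be the $2\pi$-periodic extension of $R_e(t)\chi(t/\rho)$. By (2),
$$\|N_e\|\le Cn^{-1/2-8\gamma},\qquad\|N_e'\|\le Cn^{-9\gamma}.\tag{5}$$

**Lemma A.3.** *For $\nu\in[\sqrt n,n]$, the trigonometric polynomial $g_{e,\nu}=V_\nu*N_e$ also satisfies the bounds (5), and $\|g_{e,\nu}-N_e\|\le C\nu^{-s}$.*

For $y\in\mathbb R^d$, define $h(y)\in\mathbb R^d$ by
$$h(y)=-H_2\big[N\big(D(y+h(y))\big)\big].\tag{6}$$
By (5), the right side is a contraction in $h(y)$. So the solution exists, is unique, and satisfies $\|h\|\le Cn^{-1/2-8\gamma}$. Write $g_e=g_{e,\omega}$ and $S=\{y\in\mathbb C^d:\|\operatorname{Im}y\|\le1/n\}$.

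**Lemma A.4.** *There are trigonometric polynomials $\tilde h:\mathbb C^d\to\mathbb C^d$ and $\psi_{e,l}:\mathbb C^d\to\mathbb C$, for $0\le l\le m$, which have degree at most $3\omega$, depend on the data only through $\theta^0$, and satisfy the following.*

*(a) $\mathbf 1^\top\tilde h=0$, $\ \|\tilde h\|\le n^{-1/2}$, and $\|\psi_{e,l}\|\le Cn^{-1/2-8\gamma}\omega^l$.*

*(b) $\|\tilde h-h\|\le n^{-2\gamma}/\omega$, and $\tilde h$ is $1$-Lipschitz on $S$.*

*(c) $\big|\psi_{e,l}(y)-g_e^{(l)}\big(D_e(y+\tilde h(y))\big)/l!\big|\le n^{-s}$ for all $y\in S$.*

**Step 3: Define the estimator, and remove the noise from its mean.**

For $e$ outside group $0$, let $Z_e=2\mathrm e^{\mathrm i\phi_e}$. The angles $\phi_e$ are independent of each other and of the data, with density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb EZ_e=1$ and $\mathbb EZ_e^j=0$ for $j\ge2$. Therefore
$$\mathbb Ef(Z_e)=f(0)+f'(0)\qquad\text{for every entire }f.\tag{7}$$
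Define successively
$$\begin{aligned}
y'&=H_1[ZU],& y&=y'+H_2[Z(U-Dy')],\\
z_2&=y+\tilde h(y),& P_e(\zeta)&=\sum_{l=0}^m\psi_{e,l}(y)(\zeta-D_ez_2)^l,
\end{aligned}$$
and, for $j=3,\dots,M$,
$$z_j=z_{j-1}+H_j\big[Z\big(U-Dz_{j-1}-P(Dz_{j-1})\big)\big].$$
The vectors $y',y,z_j$ all sum to zero. The estimator is
$$\hat\theta=\theta^0+\operatorname{Re}\,\mathbb E_Z\,z_M.$$

Call this computation the *noisy run*. The *noiseless run* is the same computation with $\bar U$ in place of $U$. It is used only in the analysis.

Given group $0$, we have $z_M=\Phi(Z,ZU)$ for an entire function $\Phi$, because $U_e$ enters only through the product $Z_eU_e$. Applying (7) to one weight $Z_e$ shows that $\mathbb E_Z\Phi(Z,ZU)$ is affine in $U_e$. This holds for each $e$, and the $U_e$ are conditionally independent. Hence the conditional mean of $\mathbb E_Z\Phi(Z,ZU)$ is $\mathbb E_Z\Phi(Z,Z\bar U)$. It follows that
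$$\|\mathbb E\hat\theta-\theta^*\|\le\mathbb E\|z_M-\delta\|,\qquad\text{with }z_M\text{ from the noiseless run}.\tag{8}$$

**Step 4: Write the error recursions.**

Let $\eta_j=H_j[Z(U-\bar U)]$ in the noisy run, and $\eta_j=0$ in the noiseless run. Since $H_j[Dv]=v$ whenever $v$ sums to zero, both runs satisfy
$$\begin{aligned}
y'-\delta&=H_1[(Z-1)D\delta]+H_1[Z\,R(D\delta)]+\eta_1,\\
y-H_2[\bar U]&=H_2[(Z-1)(\bar U-Dy')]+\eta_2,\\
z_j-\delta&=H_j[(Z-1)D(\delta-z_{j-1})]+H_j\big[Z\big(R(D\delta)-P(Dz_{j-1})\big)\big]+\eta_j\qquad(j\ge3).
\end{aligned}\tag{9}$$
In each line, the first term has the form $H_j[(Z-1)v_j]$, where $v_j$ depends only on the outcomes and weights of earlier groups. Conditioning on those groups shows that this term has norm $u_j\|v_j\|$ with $u_j$ concentrated. Conditioning on group $0$ shows that $\|\eta_j\|$ is concentrated. So in each run the variable
$$u=n^{-1/2}+\|\delta\|+\sum_{j=1}^M(u_j+\|\eta_j\|)$$
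is concentrated.

The first line of (9) gives $\|\bar U-Dy'\|\le C(u^\sigma+\|\eta_1\|)$. The second line then gives
$$\|y-H_2[\bar U]\|\le\begin{cases}Cu^{1+\sigma}&\text{in the noiseless run},\\ Cu&\text{in the noisy run}.\end{cases}\tag{10}$$
Since $H_2[\bar U]$ is real, the same bounds hold for $\|\operatorname{Im}y\|$.

**Step 5: Bound the bias.**

Consider the noiseless run, and suppose first that $u\le\rho$. Then $R(D\delta)=N(D\delta)$, so $H_2[\bar U]=\delta+H_2[N(D\delta)]$. By uniqueness in (6),
$$\delta=H_2[\bar U]+h(H_2[\bar U]).$$
By (10) and (2), $\|y-H_2[\bar U]\|\le Cn^{-1-7\gamma}$. In particular $y\in S$, and Lemma A.4(b) gives
$$\|z_2-\delta\|\le r:=2n^{-2\gamma}/\omega.$$

The disc $|\zeta-D_e\delta|\le2r$ contains $D_ez_2$ and lies in the strip $|\operatorname{Im}\zeta|\le1/\omega$. On this disc, (4) gives $|g_e'|\le Cn^{-9\gamma}$ and $|g_e^{(m+1)}|\le C\omega^{m+1}$. By Taylor's theorem and Lemma A.4(c),
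$$|P_e(\zeta)-g_e(\zeta)|\le Cn^{-s}+C(\omega r)^{m+1}\le Cn^{-s}.$$
Combining this with Lemma A.3, we obtain on the disc
$$|P_e(\zeta)-R_e(D_e\delta)|\le Cn^{-9\gamma}|\zeta-D_e\delta|+C\omega^{-s}.$$
Thus, if $\|z_{j-1}-\delta\|\le r$, then (9) and (2) give
$$\|z_j-\delta\|\le(2\rho+Cn^{-9\gamma})\|z_{j-1}-\delta\|+C\omega^{-s}\le n^{-\gamma}\|z_{j-1}-\delta\|+C\omega^{-s}\le r.$$
There are $m$ such steps, and $n^{-\gamma m}\le n^{-s}$. Hence $\|z_M-\delta\|\le C\omega^{-s}$ whenever $u\le\rho$.

For the event $u>\rho$ we use a crude bound. We always have $\|y\|\le C$. By (4) and Lemma A.4(a), both $\tilde h(y)$ and $\psi_{e,l}(y)$ are bounded by $n^m\mathrm e^{3\omega\|\operatorname{Im}y\|}$. The recursion for $z_j$ has boundedly many steps of bounded degree, so
$$\|z_M-\delta\|^2\le n^C\mathrm e^{C\omega\|\operatorname{Im}y\|}\le n^C\mathrm e^{C\omega u^2}.$$
The last step uses (10) and $u^{1+\sigma}\le Cu^2$. By (3), the right side has expectation at most $n^C$ if $\omega\le c_0n$ and $c_0$ is small enough. Now (8), (3) and the Cauchy–Schwarz inequality yield
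$$\|\mathbb E\hat\theta-\theta^*\|\le C\omega^{-s}+n^C\mathrm e^{-cn^{2\gamma}}\le C\omega^{-s}.$$

**Step 6: Bound the mean squared error.**

Consider the noisy run, and put $\Lambda=\mathrm e^{\omega u}$. Since $u\ge n^{-1/2}$ and $\omega\ge\sqrt n$, we have
$$\Lambda\ge\mathrm e,\qquad u\le\Lambda/\sqrt n,\qquad\omega/\sqrt n\le\Lambda.$$
In particular, constants can be absorbed into powers of $\Lambda$. By (10) and $\|H_2[\bar U]-\delta\|\le Cu^\sigma$, we have $\|y-\delta\|\le Cu$. Lemma A.4(a) and (4) then give
$$\|z_2-\delta\|\le n^{-1/2}\Lambda^C,\qquad|\psi_{e,l}(y)|\le n^{-1/2-8\gamma}\omega^l\Lambda^C.$$

Suppose that $\|z_{j-1}-\delta\|\le n^{-1/2}\Lambda^C$. We bound the terms in the last line of (9).

- The first term is at most $2u\|z_{j-1}-\delta\|\le n^{-1}\Lambda^C$.
- We have $\|R(D\delta)\|\le Cu^\sigma\le n^{-1/2-10\gamma}\Lambda^C$.
- Since $\omega\|z_{j-1}-z_2\|\le\Lambda^C$, we have $\|P(Dz_{j-1})\|\le n^{-1/2-8\gamma}\Lambda^C$.

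Therefore
$$\|z_j-\delta-\eta_j\|\le n^{-1/2-8\gamma}\Lambda^C.\tag{11}$$
As $\|\eta_j\|\le u$, it follows that $\|z_j-\delta\|\le n^{-1/2}\Lambda^C$ with a larger $C$. The number of steps is bounded, so (11) holds for $j=M$.

Each coordinate of $\eta_M$ has second moment at most $C/n$, by Lemma A.2(a). Jensen's inequality, (11) and (3) give, for every item $i$,
$$\mathbb E(\hat\theta_i-\theta_i^*)^2\le\frac Cn+2n^{-1-16\gamma}\,\mathbb E\Lambda^C\le\frac Cn\Big(1+n^{-\gamma}\mathrm e^{C\omega^2/n}\Big).$$
Summing over $i$ proves Proposition A.1. ∎

### A.3 Proof of Theorem 2.1(a)

Let $\alpha(\hat\theta)\le a$. We may assume that $\beta=\beta(\hat\theta)$ is finite.

**Step 1: Reduce to one parameter.**

For $|x|\le B$, take $\theta^*=x(\mathbf e_1-\mathbf 1/d)\in\Theta_B$, where $\mathbf e_1$ is the first basis vector. Item $1$ wins each of its $n_1\le2n$ comparisons with probability $p=F(x)$. All other comparisons are fair coins. The probability $p$ ranges over the compact interval $\mathcal I=F([-B,B])\subset(0,1)$.

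Put $\hat x=\frac d{d-1}\hat\theta_1$ and $Q(p)=\mathbb E_p\hat x$. Then $Q$ is a polynomial of degree at most $n_1$. For all $p\in\mathcal I$,
$$|Q(p)-G(p)|\le2\beta,\qquad(\mathbb E_p\hat x^2)^{1/2}\le B+2\sqrt a.\tag{12}$$

**Step 2: Show that accuracy limits the effective degree of $Q$.**

Let $Y_1,\dots,Y_{n_1}$ indicate the wins of item $1$. For $p\in\mathcal I$, a change of measure gives the following identity of polynomials in $\zeta$:
$$Q(p+\zeta)=\mathbb E_p\Big[\hat x\prod_{j=1}^{n_1}\Big(1+\zeta\,\frac{Y_j-p}{p(1-p)}\Big)\Big].$$
By the Cauchy–Schwarz inequality, for all $\zeta\in\mathbb C$,
$$|Q(p+\zeta)|\le(\mathbb E_p\hat x^2)^{1/2}\exp\Big(\frac{n|\zeta|^2}{p(1-p)}\Big).\tag{13}$$
For $\tau\le1$, the ellipse in Bernstein's theorem lies within distance $C\tau$ of $\mathcal I$. So $|Q|\le C\sqrt{1+a}\,\mathrm e^{Cn\tau^2}$ there. Taking $\tau=cq/n$ gives
$$E_q(Q)\le Cn\sqrt{1+a}\;\mathrm e^{-cq^2/n}\qquad(1\le q\le3n).$$
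Choose $q=\big\lceil\min\{2n,\ C_2\sqrt{n\log(n+a)}\}\big\rceil$ with $C_2$ a large constant. If the minimum is $2n$, then $E_q(Q)=0$. Otherwise, the last display gives $E_q(Q)\le n^{-s-1}$.

**Step 3: Compare with the inverse link.**

**Lemma A.5.** *If $F$ is exactly $s$-smooth, then $E_q(G)\ge cq^{-s}$ on $\mathcal I$ for all large $q$.*

By (12) and this lemma,
$$2\beta\ge E_q(G)-E_q(Q)\ge cq^{-s}-n^{-s-1}.$$
Since $q\le C\omega(a)\le Cn$, we conclude that $\beta\ge c\,\omega(a)^{-s}$. ∎

### A.4 Proofs of lemmas

#### A.4.1 Proof of Lemma A.2

Assign the comparisons to groups independently and uniformly, and put $n'=n/(M+1)$. Apply the matrix Chernoff bound with $t=n^{-1/3}$. With positive probability, for all $j$,
$$\|L_j/n'-\Pi\|_2\le d^{-\kappa}+2n^{-1/3}\le d^{-\kappa/4}\big(2^{-3\kappa/4}+2n^{-1/12}\big)\le d^{-\kappa/4}.$$
Fix such a partition. Then $L_j$ has kernel spanned by $\mathbf 1$, which gives the two identities in (a). Also, every item has at most $2n'$ comparisons in each group.

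The matrix $Y=\Pi-L_j/n'$ satisfies $\|Y\|\le6$. For $i=\lceil6/\kappa\rceil$, it satisfies $\|Y^i\|\le\sqrt d\,d^{-i\kappa/4}\le1/2$. Hence
$$\|L_j^+\|=\frac1{n'}\Big\|\sum_{i\ge0}Y^i\Pi\Big\|\le\frac Cn.$$
The rest of (a) follows from $\|D_{(j)}^\top\|\le2n'$ and $H_jH_j^\top=L_j^+$.

For (b), rescale $W$ so that its entries lie in $[w,1]$, for a constant $w>0$. The matrices
$$\Gamma=I-\frac{L_0}{2n'},\qquad\Gamma_W=I-\frac{D_{(0)}^\top WD_{(0)}}{2n'}$$
are stochastic, and $\Gamma_W\ge w\Gamma$ entrywise. Let $A=\frac1q\sum_{i=0}^{q-1}\Gamma^i$, and define $A_W$ in the same way. We have
$$A-\tfrac1d\mathbf 1\mathbf 1^\top=A\Pi=\frac{2n'}q(I-\Gamma^q)L_0^+.$$
This has norm at most $1/2$ for a large constant $q$. So the entrywise minimum of any two rows of $A$ has total mass at least $1/2$. For $A_W$, this mass is at least $w^q/2$.

Write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The overlap gives $\operatorname{osc}(A_Wv)\le(1-w^q/2)\operatorname{osc}v$. Also $\|v-A_Wv\|\le q\|(I-\Gamma_W)v\|$. Thus
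$$\tfrac12w^q\operatorname{osc}v\le2q\|(I-\Gamma_W)v\|.$$
Since $v$ sums to zero, $\|v\|\le\operatorname{osc}v$, and (b) follows. ∎

#### A.4.2 Proof of Lemma A.3

The bounds (5) pass to $g_{e,\nu}$ because $\|V_\nu\|_{L^1}\le3$. For the error bound, write
$$R_e(t)=\sum_{2\le i<s}b_it^i+\tilde R(t).$$
Here $|b_i|\le C$, $[\tilde R]_s\le C$, and all derivatives of $\tilde R$ of order below $s$ vanish at $0$.

The function $x\mapsto\rho^{-s}\tilde R(\rho x)\chi(x)$ has bounded Hölder norm of order $s$. After rescaling, $[\tilde R\,\chi(\cdot/\rho)]_s\le C$. So this part contributes an error of at most $C\nu^{-s}$.

Each function $t^i\chi(t/\rho)$ has $m$-th derivative bounded by $C\rho^{-m}$. It contributes at most $C(\rho\nu)^{-m}\le Cn^{-\gamma m}\le C\nu^{-s}$. ∎

#### A.4.3 Proof of Lemma A.4

Put $\nu_j=n^{1/2+j\gamma}$ and $\epsilon_j=n^{-4\gamma}/\nu_j$. Let $J\ge0$ be the least integer with $\nu_{J+2}\ge\omega$. Then $J\le1/(2\gamma)$, and $\nu_{J+1}<\omega$ if $J\ge1$.

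We construct real vector-valued trigonometric polynomials $h_0,\dots,h_J$ with
$$\mathbf 1^\top h_j=0,\qquad\deg h_j\le3\nu_j,\qquad\|h_j-h\|\le\epsilon_j.$$
Start with $h_0=0$, and suppose that $h_0,\dots,h_j$ have been constructed.

For $1\le i\le j$, the increment $f_i=h_i-h_{i-1}$ has degree at most $3\nu_i\le3n$ and norm at most $2\epsilon_{i-1}$. By (4), it is bounded by $C\epsilon_{i-1}$ on $S$, and its Lipschitz constant there is at most $C\nu_i\epsilon_{i-1}=Cn^{-3\gamma}$. So $h_j$ is $1$-Lipschitz on $S$. As $h_j$ is real, it follows that $\|\operatorname{Im}h_j(y)\|\le1/n$ on $S$.

**Claim.** *Let $\nu\le n$, and assume $\nu\ge\nu_{j+1}$ if $j\ge1$. Let $g$ be a real univariate trigonometric polynomial of degree at most $\nu$, with $\|g\|\le n^m$. Then $g(D_e(y+h_j(y)))$ is within $n^{-s}$, uniformly on $S$, of a real trigonometric polynomial of degree at most $3\nu$.*

For $j=0$, the function is itself such a polynomial. Let $j\ge1$. Write $g(x)=\sum_{|t|\le\nu}\hat g_t\mathrm e^{\mathrm itx}$, so that $\sum_t|\hat g_t|\le3n^{m+1}$. Let $T_q$ be the Taylor polynomial of the exponential, of degree $q$. For complex $x$ and $q\ge10|x|$,
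$$|\mathrm e^{-x}T_q(x)-1|\le\mathrm e^{2|x|}\frac{|x|^{q+1}}{(q+1)!}\le\mathrm e^{-q}.\tag{14}$$
Choose $q_i=\lceil C_3(\nu\epsilon_{i-1}+\log n)\rceil$ with $C_3$ a large constant, and take the approximant
$$\sum_{|t|\le\nu}\hat g_t\,\mathrm e^{\mathrm itD_ey}\prod_{i=1}^jT_{q_i}\big(\mathrm itD_ef_i(y)\big).$$
It is real, because the terms for $t$ and $-t$ are conjugate at real $y$. On $S$, we have $|\mathrm e^{\mathrm itD_e(y+h_j(y))}|\le\mathrm e^4$, and (14) applies to every factor. So the error is at most $Cn^{m+1}\sum_i\mathrm e^{-q_i}\le n^{-s}$. The degree is at most
$$2\nu+\sum_{i=1}^j3\nu_iq_i\le2\nu+C\nu\big(n^{-3\gamma}+n^{-\gamma}\log n\big)\le3\nu.$$
This proves the claim.

If $j<J$, apply the claim with $\nu=\nu_{j+1}$ and $g=g_{e,\nu_{j+1}}$, for each $e$ in group $2$. Let $h_{j+1}$ be $-H_2$ applied to the resulting approximants. By (6), (5), Lemma A.3 and (2),
$$\|h_{j+1}-h\|\le C\big(n^{-s}+\nu_{j+1}^{-s}+n^{-9\gamma}\epsilon_j\big)\le Cn^{-6\gamma}\epsilon_{j+1}\le\epsilon_{j+1}.$$
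This completes the induction.

Set $\tilde h=h_J$. Then (b) holds, because $\epsilon_J=n^{-2\gamma}/\nu_{J+2}\le n^{-2\gamma}/\omega$. Also $\|\tilde h\|\le\|h\|+\epsilon_J\le n^{-1/2}$.

Finally, apply the claim with $j=J$, $\nu=\omega$ and $g=g_e^{(l)}/l!$. This $g$ has norm at most $Cn^{-1/2-8\gamma}\omega^l\le n^m$. The resulting approximants $\psi_{e,l}$ satisfy (c), and hence the remaining bound in (a). ∎

#### A.4.4 Proof of Lemma A.5

Since $F$ is $s$-smooth, its inverse has $[G]_s<\infty$ on $\mathcal I$. Let $\pi_q$ be the best approximant to $G$ of degree at most $q$. Since $E_q(G)$ is nonincreasing in $q$, it suffices to treat powers of two.

Jackson's theorem gives $\sup_{\mathcal I}|\pi_{2^{i+1}}-\pi_{2^i}|\le C2^{-is}$. Apply Bernstein's inequality to these differences and sum over $i$. As $\ell>s$, we obtain $|\pi_q^{(\ell)}|\le Cq^{\ell-s}$ on $F([-3B/4,3B/4])$. For small $t$, condition (1) now gives
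$$ct^s\le2^\ell E_q(G)+Ct^\ell q^{\ell-s}.$$
Take $t=\lambda/q$, with the constant $\lambda$ so small that $C\lambda^\ell\le c\lambda^s/2$. Then $E_q(G)\ge2^{-\ell-1}c\lambda^sq^{-s}$. ∎

## Appendix B: Proof of Theorem 2.2

### B.1 Proof of Theorem 2.2(a)

For the upper bound, let $\hat\theta$ minimize $\|D^\top(X-F(D\theta))\|_2$ over $\Theta_B$. The difference quotients of $F$ are bounded below, and $L\succeq(1-2^{-\kappa})n\Pi$. Hence
$$cn\|\hat\theta-\theta^*\|_2\le2\|D^\top(X-\mathbb EX)\|_2.$$
The right side has second moment at most $\operatorname{tr}L\le2dn$, so $\alpha(\hat\theta)\le Cd/n$.

For the lower bound, consider the vectors $\lambda n^{-1/2}\sum_{i\le d/2}\pm(\mathbf e_{2i-1}-\mathbf e_{2i})$. If two of them, $\theta$ and $\theta'$, differ in one sign, their Kullback–Leibler divergence is at most $C\|D(\theta-\theta')\|_2^2\le C\lambda^2$. For a small constant $\lambda$, Assouad's lemma gives $\alpha(\hat\theta)\ge cd/n$ for every estimator. ∎

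### B.2 Proof of Theorem 2.2(b)

The function $G$ is continuous and odd about $1/2$. For $p\ne1/2$, its derivative lies within $\sqrt2$ of $1/(p(1-p))\ge4$. So $G$ defines a bi-Lipschitz link on $[-2B,2B]$.

Suppose that $\alpha(\hat\theta)\le Kd/n$. At $\theta^*=0$, some item has mean squared error at most $K/n$. Relabel it as item $1$, and define $Q$ as in A.3. By (13) at $p=1/2$,
$$|Q(\tfrac12+\zeta)|\le2\mathrm e^4\sqrt{K/n}\qquad\text{for }|\zeta|\le n^{-1/2}.$$
Write $\partial_tf=(f(\frac12+t)-f(\frac12))/t$. Cauchy's estimates give
$$|\partial_tQ-Q'(\tfrac12)|\le C\sqrt{Kn}\;t\qquad\text{for }0<t\le\tfrac12n^{-1/2}.$$

Let $\lambda$ be a small constant. Choose $t_1$ between $\mathrm e^{-2\pi}\lambda/\sqrt{Kn}$ and $\lambda/\sqrt{Kn}$ with $\sin\log t_1=1$. Put $t_2=\mathrm e^{-\pi}t_1$, so that $\sin\log t_2=-1$. The last display gives $|\partial_{t_1}Q-\partial_{t_2}Q|\le1$. On the other hand, $\partial_{t_1}G-\partial_{t_2}G\ge2$, because the logit is convex on $[\frac12,1)$.

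By (12), $|\partial_tQ-\partial_tG|\le4\beta(\hat\theta)/t$ for $t\in\{t_1,t_2\}$. Therefore $1\le8\beta(\hat\theta)/t_2$, which gives $\beta(\hat\theta)\ge c/\sqrt{Kn}$. ∎
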